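# On the number of waves needed to detect causally related factors

Claude

*Autonomous unpublished manuscript*

**Summary.** VanderWeele and Batty showed that causally related factors can merge over time until one wave of data suggests a single factor, and they proposed collecting further waves. We determine how much further waves can achieve. The setting is a linear Gaussian factor model whose items split into two sets that each measure all $m$ factors. The matrix of causal effects has convergent powers and distinct non-zero eigenvalues, $|\lambda_1|\ge\dots\ge|\lambda_m|$. The disturbances decay like $\delta^t$, where $\delta<1$ and $\delta^2\ne|\lambda_i\lambda_j|$ for all $i,j$. For almost every initial covariance, the sample size needed to reject "fewer than $k$ factors with time-invariant loadings", from $T$ consecutive waves starting at time $t$, is of exact order

$$\max\left(|\lambda_k\lambda_{\lceil k/T\rceil}|,\ \delta^2\right)^{-2t}.$$

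The order attained with $k$ waves cannot be improved by following every respondent forever. When the eigenvalues are positive, unequal spacing of the $T$ waves does not improve the order either. If the null hypothesis allows loadings to change over time, even by amounts tending to zero, then infinitely many waves need the same order of sample size as one.

*Keywords*: Causal effect; factor analysis; lower bound; measurement invariance; panel data; sample size

## 1. Introduction

Evidence that a scale is unidimensional usually comes from a factor analysis of responses collected on one occasion. VanderWeele and Batty (2023) showed that such evidence is ambiguous when the underlying factors affect one another. If the disturbances to the factors die away, the responses can converge to a model with fewer factors than generated them. They concluded that at least two waves would almost certainly be needed. They suggested that two waves with time-invariant loadings might suffice, and left the evaluation of that suggestion open.

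At any finite time the factors are still distinct in the population, so the difficulty is one of sample size. The present paper finds the order of the necessary sample size for each number of waves, in their model with geometrically decaying disturbances and under the regularity conditions of Section 2. For almost every initial covariance, the detectability of the $k$th factor depends on the $k$th eigenvalue of the matrix of causal effects and also on the $\lceil k/T\rceil$th. With two factors that merge into one and rapidly decaying disturbances, a second wave reduces the order of the sample size to its square root. With more factors the gains come in steps, and they stop at $T=k$. They can all be obtained without linking respondents across waves, and they all rest on exact invariance of the loadings.

Several ingredients have precedents. Common loadings across populations go back to Meredith (1964) and Jöreskog (1971). Lam and Yao (2012) combine several covariance matrices to estimate the number of factors, and VanderWeele and Vansteelandt (2022) test rank restrictions across strata. Fortin *et al.* (2023) study local power against weak factors in short panels. Sarkar *et al.* (2019) give a lower bound for estimating the order of a linear system. Closest in method is Farnè (2026), who bounds detectability by the distance to models with one factor fewer, and bounds that distance below by singular values of cross-covariance blocks. The first two steps in our proof of Theorem 1 follow this pattern. These works do not treat factors that merge under causal effects. To our knowledge the dependence on $\lceil k/T\rceil$ is new, as are the lower bounds for unlimited and arbitrarily timed waves.

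## 2. Factor Analysis with Several Waves of Data

Let $p$ items $Y^t$ and $m$ factors $\eta^t$ satisfy

$$Y^t=\Lambda\eta^t+\varepsilon^t,\qquad \eta^t=B\eta^{t-1}+W^t,\tag{1}$$

where $\eta^0$ and all the $W^t$ and $\varepsilon^t$ are independent normal vectors with mean zero. Write $\Phi_t=\operatorname{Var}(\eta^t)$ and $\Gamma_{su}=\operatorname{Cov}(\eta^s,\eta^u)$, and let $\Phi_0$ be positive definite. We use the following conditions.

(i) The powers $B^t$ converge, and $B$ has distinct non-zero eigenvalues, possibly complex, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_m|$. All of them therefore lie inside the unit circle, except that $\lambda_1$ may equal 1.

(ii) $\operatorname{Var}(W^t)=\delta^{2t}\Omega_t$, where $0\le\delta<1$ and the eigenvalues of $\Omega_t$ are bounded away from 0 and $\infty$. Also $\delta^2\neq|\lambda_i\lambda_j|$ for all $i,j$.

(iii) $\operatorname{Var}(\varepsilon^t)=\Psi$ is diagonal and positive definite. The rows of $\Lambda$ can be split into two sets, each of rank $m$.

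The rank condition is of the kind used by Anderson and Rubin (1956). It holds, for example, if each factor has two items that load on it alone. The decay condition of VanderWeele and Batty's Theorem 1 holds when $\delta<|\lambda_m|$, but we also allow slower decay.

Suppose $N$ independent respondents are each observed at a finite set of times $S$. Fix $k$ with $2\le k\le m$. The hypothesis $\mathcal H_k$ of fewer than $k$ factors consists of all mean-zero normal distributions for $(Y^s)_{s\in S}$ such that

$$\operatorname{Var}(Y^s)=\tilde\Lambda\tilde\Phi_s\tilde\Lambda'+\tilde\Psi_s\qquad(s\in S).\tag{2}$$

Here $\tilde\Lambda$ is a $p\times(k-1)$ matrix common to all waves, $\tilde\Phi_s$ is positive semidefinite and $\tilde\Psi_s$ is diagonal. Let $N_k(S)$ be the least $N$ for which some test has level 0.05 over $\mathcal H_k$ and power at least 0.8 under (1). Write $N_k(t,T)$ when $S=\{t,\dots,t+T-1\}$.

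Throughout, $t\ge1$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model, on $k$ and on $T$ when it is fixed, but never on observation times. We write $\sigma_k(X)$ for the $k$th largest singular value of $X$, and a prime for transposition without conjugation. Let $B=QDQ^{-1}$ with $D=\operatorname{diag}(\lambda_i)$. We call the coordinates of $Q^{-1}\eta^t$ the *modes*, and put $X^\circ=Q^{-1}X(Q^{-1})'$.

**Lemma 1** *(a) For positive definite $\Sigma,\tilde\Sigma$, let $d=\|\tilde\Sigma^{-1/2}(\Sigma-\tilde\Sigma)\Sigma^{-1/2}\|_F$. Suppose a test based on $N$ independent mean-zero normal vectors has level 0.05 under covariance $\tilde\Sigma$ and power 0.8 under covariance $\Sigma$. Then $N\ge9/(2d^2)$.*

*(b) Under (i) and (ii) there is a real symmetric matrix $C$, with $C-\Phi_0$ not depending on $\Phi_0$, such that*

$$\Phi_s=B^sC(B^s)'+O(\delta^{2s})\qquad(s\ge1).\tag{3}$$

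**Proof.** (a) The two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}\{(\tilde\Sigma^{-1}-\Sigma^{-1})(\Sigma-\tilde\Sigma)\}=d^2/2$, so one of them is at most $d^2/4$. Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$ (Tsybakov, 2009), gives $(3/4)^2\le Nd^2/8$.

(b) Iterating (1),

$$\Phi^\circ_{s,ij}=(\lambda_i\lambda_j)^s\Big\{\Phi^\circ_{0,ij}+\sum_{r=1}^s\Big(\frac{\delta^2}{\lambda_i\lambda_j}\Big)^r\Omega^\circ_{r,ij}\Big\}.$$

If $|\lambda_i\lambda_j|>\delta^2$, let $C^\circ_{ij}$ be the limit of the expression in braces. Otherwise let $C^\circ_{ij}=\Phi^\circ_{0,ij}$. In both cases a geometric sum bounds the remainder by $O(\delta^{2s})$. The definition respects complex conjugation of eigenvalues, so $C$ is real. This completes the proof.

**Theorem 1** *Suppose (i)–(iii) hold, and fix $T\ge1$. For Lebesgue-almost every positive definite $\Phi_0$,*

$$N_k(t,T)\asymp\rho^{-2t},\qquad\text{where }\ \rho=\max\left(|\lambda_k\lambda_{\lceil k/T\rceil}|,\ \delta^2\right).$$

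*The lower bound holds even if the null hypothesis is one specified model of the form (1), on the observed waves, with $k-1$ factors. The upper bound is attained by a test that uses only within-wave covariances and no knowledge of the parameters.*

**Proof.** Let $Z=(\Phi_t,\dots,\Phi_{t+T-1})$, an $m\times mT$ matrix, and let $\kappa=\sigma_k(Z)$. Since $\Phi_t\succeq\operatorname{Var}(W^t)$,

$$\kappa\ge\sigma_m(\Phi_t)\gtrsim\delta^{2t}.\tag{4}$$

Steps 1 and 2 show that $N_k(t,T)\asymp\kappa^{-2}$ for every $\Phi_0$. Step 3 evaluates $\kappa$.

*Step 1: a test.* For each split of the items into sets $A$ and $A^c$, let $M_A$ be formed by placing the $T$ matrices $\operatorname{Cov}(Y_A^s,Y_{A^c}^s)$ side by side. Let $v=\sum_s\operatorname{tr}\operatorname{Var}(Y^s)$, and let $\hat M_A$ and $\hat v$ be the estimates from sample second moments. For $N\ge200$, reject when

$$\max_A\sigma_k(\hat M_A)>20\hat v/\sqrt N.$$

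Under any mean-zero normal distribution, $\operatorname{Var}(Y_iY_j)\le2\operatorname{Var}(Y_i)\operatorname{Var}(Y_j)$. The squared errors of the within-wave covariance estimates, summed over waves and over pairs $i<j$, therefore have expectation at most $v^2/N$. Also $\operatorname{Var}(\hat v)\le2v^2/N$. By the Markov and Chebyshev inequalities, with probability at least $1-0.01-8/N\ge0.95$ we have

$$\max_A\|\hat M_A-M_A\|_F\le10v/\sqrt N\qquad\text{and}\qquad|\hat v-v|\le v/2.$$

Under $\mathcal H_k$ every $M_A$ has rank at most $k-1$, so on this event the test does not reject. Under (1) it rejects on this event provided $\sqrt N\sigma_k(M_A)>40v$ for some $A$. For the split in (iii),

$$M_A=\Lambda_AZ\operatorname{diag}(\Lambda_{A^c}',\dots,\Lambda_{A^c}'),$$

and so $\sigma_k(M_A)\gtrsim\kappa$. Both $v$ and $\kappa$ are bounded in $t$. Hence $N_k(t,T)\lesssim\kappa^{-2}$.

*Step 2: a nearby model with $k-1$ factors.* Let the columns of $U$ be the leading $k-1$ left singular vectors of $Z$, and put $P=UU'$. Then $\|(I-P)\Phi_s\|\le\kappa$ at every observed wave. For observed times $s,u$,

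$$\Gamma_{su}=\Phi_s(B^{u-s})'+O(\delta^{2t}).$$

For $u\ge s$ this holds with no remainder. For $u<s$ it follows from $\Gamma_{su}=B^{s-u}\Phi_u$ and $\Phi_s=B^{s-u}\Phi_u(B^{s-u})'+O(\delta^{2t})$. By (4), therefore, $(I-P)\Gamma_{su}=O(\kappa)$.

Define $\tilde\eta^t=P\eta^t$ and $\tilde\eta^s=P(B\tilde\eta^{s-1}+W^s)$ for $s>t$. The items $\tilde Y^s=\Lambda\tilde\eta^s+\varepsilon^s$ follow a model of the form (1), with factors $U'\tilde\eta^s$, loadings $\Lambda U$ and effect matrix $U'BU$. The difference $e^s=\eta^s-\tilde\eta^s$ satisfies $e^s=(I-P)\eta^s+PBe^{s-1}$, so

$$e^s=\sum_{r=t}^s(PB)^{s-r}(I-P)\eta^r.$$

It follows that $\operatorname{Cov}(e^s,\eta^u)=O(\kappa)$, and then that $\operatorname{Cov}(e^s,e^u)=O(\kappa)$. The covariance matrices of $(Y^s)$ and $(\tilde Y^s)$ over the $T$ waves thus differ by $O(\kappa)$. Both are at least $I\otimes\Psi$, so Lemma 1(a) gives $N_k(t,T)\gtrsim\kappa^{-2}$.

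*Step 3: the order of $\kappa$.* Let $Z_0$ be $Z$ with each $\Phi_s$ replaced by $B^sC(B^s)'$. By (3) and (4),

$$\kappa\asymp\sigma_k(Z_0)+\delta^{2t}.\tag{5}$$

Define an $m\times mT$ matrix $G$, not depending on $t$, by

$$G_{i,(j,a)}=\lambda_i^aC^\circ_{ij}\qquad(1\le i,j\le m,\ \ 0\le a<T).$$

Order its columns first by $j$ and then by $a$, so that the $l$th column has $j=\lceil l/T\rceil$. Passing to modes, permuting columns and dividing column $(j,a)$ by $\lambda_j^a$ are fixed invertible operations. They turn $Z_0$ into the matrix with entries $\lambda_i^t\,G_{il}\,\lambda_{\lceil l/T\rceil}^t$.

The product of the $n$ largest singular values of a matrix is the norm of its $n$th exterior power. It is therefore comparable to the largest modulus of an $n\times n$ minor. Consequently

$$\sigma_1(Z_0)\cdots\sigma_n(Z_0)\asymp\omega_n^t,\qquad \omega_n=\max\ \prod_{i\in I}|\lambda_i|\prod_{l\in L}|\lambda_{\lceil l/T\rceil}|,\tag{6}$$

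where the maximum is over sets $I,L$ of size $n$ with $\det G_{IL}\ne0$, and is zero if there are none. If the leading $n\times n$ minor of $G$ is non-zero, then $\omega_n=\prod_{i\le n}|\lambda_i\lambda_{\lceil i/T\rceil}|$.

We show that for $n\le m$ this minor is a non-zero polynomial in the symmetric matrix $C^\circ$. Let $b=\lceil n/T\rceil$. Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_b$, with $j\in I_j$ for every $j$ and $|I_j|=T$ for $j<b$. Set $C^\circ_{ij}=C^\circ_{ji}=1$ when $i\in I_j$, and set all other entries to zero. For $j\le b$, column $j$ of $C^\circ$ is then the indicator of $I_j$. After permuting rows, the leading submatrix of $G$ is block diagonal, with Vandermonde blocks $(\lambda_i^a)_{i\in I_j,\,0\le a<|I_j|}$. These are nonsingular because the eigenvalues are distinct. (For the analogous fact about random block Krylov matrices, see Chen *et al.*, 2025.)

The map $\Phi_0\mapsto C^\circ$ extends to an affine bijection of the complex symmetric matrices. Each leading minor is thus a non-zero polynomial in $\Phi_0$, and it vanishes only on a null set of real symmetric matrices. Outside these null sets, dividing (6) for $n=k$ by (6) for $n=k-1$ gives $\sigma_k(Z_0)\asymp|\lambda_k\lambda_{\lceil k/T\rceil}|^t$. With (5), this completes the proof.

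The form of the rate has a simple explanation. Mode $j$ has covariances with the other modes, and their pattern changes from wave to wave. Over $T$ waves it therefore reveals up to $T$ directions in the factor space. To reveal $k$ directions one must use the first $\lceil k/T\rceil$ modes, and the weakest signal then needed is the covariance of the last of these with mode $k$. For an exceptional $\Phi_0$, the proof still gives the exact order: replace $|\lambda_k\lambda_{\lceil k/T\rceil}|$ by $\omega_k/\omega_{k-1}$, read as zero if $\omega_k=0$.

**Corollary** *Suppose (i)–(iii) hold with $m=2$, $\lambda_1=1$ and $\lambda_2=\lambda$. For almost every $\Phi_0$ and each fixed $T\ge2$,*

$$N_2(t,1)\asymp\max(|\lambda|,\delta)^{-4t},\qquad N_2(t,T)\asymp\max(|\lambda|,\delta^2)^{-2t}.$$

*Hence $N_2(t,2)\asymp N_2(t,1)^{1/2}$ if $\delta<|\lambda|$, while $N_2(t,2)\asymp N_2(t,1)$ if $\delta^2>|\lambda|$.*

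**Proof.** In Theorem 1, $\lceil2/T\rceil$ equals 2 for $T=1$ and equals 1 otherwise. This completes the proof.

For $T\ge2$ the two minors needed here are $C^\circ_{11}>0$ and $(\lambda-1)C^\circ_{11}C^\circ_{12}$, so the second formula holds whenever $C^\circ_{12}\ne0$. In general, a sample of size $N$ can detect the $k$th factor until time $\log N/\{2\log(1/\rho)\}+O(1)$. Under the decay condition of VanderWeele and Batty, a second wave thus doubles the leading term of the period during which two merging factors can be told apart.

The test in Step 1 never compares a respondent's answers at different waves. Its variance bounds also hold for $T$ independent samples of size $N$, one at each time. Repeated cross-sections therefore attain the optimal order for a panel.

## 3. Examples

Consider first four factors, each of which positively affects all of the others:

$$B=\begin{pmatrix}0.65&0.10&0.20&0.05\\0.10&0.65&0.05&0.20\\0.20&0.05&0.65&0.10\\0.05&0.20&0.10&0.65\end{pmatrix}.$$

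The eigenvalues are 1, 0.7, 0.5 and 0.4, so one factor remains in the limit. Table 1 gives the base $\rho^{-2}$ of the exponential growth of the sample size. For detecting the fourth factor, the third wave leaves the order unchanged and the fourth wave improves it.

**TABLE 1** Values of $\rho^{-2}$, under (ii) and (iii) with $\delta<0.4$, for almost every $\Phi_0$

| | $T=1$ | $T=2$ | $T=3$ | $T\ge4$ |
|---|---|---|---|---|
| $k=2$ | 4.16 | 2.04 | 2.04 | 2.04 |
| $k=3$ | 16.00 | 8.16 | 4.00 | 4.00 |
| $k=4$ | 39.06 | 12.76 | 12.76 | 6.25 |

The simulation design of VanderWeele and Batty illustrates the exceptional set. There

$$B=\begin{pmatrix}0.8&\gamma\\\gamma&0.8\end{pmatrix},$$

and the two factors have three items each, with loadings $(0.7,0.7,0.8)$ and $(0.7,0.8,0.6)$. We take $\operatorname{Var}(W^t)=0.09\,\delta^{2t}I$ and $\Phi_0=I$, and fix $\Psi$ so that the items have unit variance at time 0.

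The processes $\eta^s_\pm=(\eta_1^s\pm\eta_2^s)/\sqrt2$ are then independent. Deleting $\eta_-$ leaves a one-factor model of the form (1). On any set of waves, it changes the covariance matrix by $\Gamma_-\otimes\beta\beta'$, where $\Gamma_-$ is the covariance matrix of $\eta_-$ over those waves and $\beta=\Lambda(1,-1)'/\sqrt2$. If all waves are at or after time $t$, the quantity in Lemma 1(a) satisfies

$$d\le\beta'\Psi^{-1}\beta\,\|\Gamma_-\|_F\le3.51\sum_{s\ge t}\operatorname{Var}(\eta_-^s).\tag{7}$$

This argument does not need (i). Their simulations include $\gamma=0.35$ and $\delta=0.8$, for which $\operatorname{Var}(\eta_-^s)\le0.2025^s+0.132\times0.64^s$. By Lemma 1(a), a study starting at $t=10$ needs more than 20,000 respondents, and one starting at $t=15$ needs more than 1.7 million. These bounds hold however many waves are collected.

With $\gamma=0.2$ and $\delta<0.6$, conditions (i)–(iii) hold, and (7) gives the one-wave order $0.6^{-4t}$ as a lower bound for every design. The words "almost every" in Theorem 1 therefore cannot be removed. If the two initial variances are made unequal, then $C^\circ_{12}\ne0$, and two waves achieve the order $0.6^{-2t}$.

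## 4. Some Generalizations

Theorem 1 fixes the number of waves, takes them consecutively and assumes invariant loadings. We first remove the first and third restrictions. Let $N_k^{\mathrm{free}}(S)$ be defined like $N_k(S)$, but with $\tilde\Lambda$ in (2) allowed to depend on $s$.

**Theorem 2** *Suppose (i)–(iii) hold. For every positive definite $\Phi_0$, and uniformly over finite sets $S$ of any size, with $t=\min S$,*

$$\text{(a)}\quad N_k(S)\gtrsim\max(|\lambda_1\lambda_k|,\delta^2)^{-2t},\qquad\qquad\text{(b)}\quad N_k^{\mathrm{free}}(S)\asymp\max(|\lambda_k|,\delta)^{-4t}.$$

*The lower bound in (b) is witnessed by a model whose loadings converge geometrically to a constant matrix. Both lower bounds also hold if the entire sequence $(Y^s)_{s\ge t}$ is observed.*

**Proof.** Let $\Pi=\lim B^n$. Then $B^n=\Pi+O(r^n)$ for some $r<1$. Either $\Pi=0$, or $\lambda_1=1$ and $\Pi=q\ell'$ for real vectors $q$ and $\ell$.

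*A comparison.* Let $\tilde\eta^s=B\tilde\eta^{s-1}+\tilde W^s$ be a second process with the same $B$. Its initial value and disturbances are independent, mean-zero normal and possibly degenerate. If $\Pi\ne0$, suppose that $\operatorname{Var}(\ell'\tilde\eta^0)>0$. Suppose also that

$$A_s=\Phi_s-\operatorname{Var}(\tilde\eta^s)=O(\alpha^s)\quad\text{for some }\alpha<1.$$

Let $\Sigma$ and $\tilde\Sigma$ be the covariance matrices over $S$ of $Y^s$ and of $\tilde Y^s=\Lambda\tilde\eta^s+\varepsilon^s$. We claim that $d\lesssim\alpha^t$, uniformly in $S$.

For $u\ge s$, the covariances of the two factor processes between times $s$ and $u$ differ by

$$A_s(B^{u-s})'=A_s\Pi'+\Pi A_u+R_{su},\qquad\|R_{su}\|\lesssim\alpha^sr^{u-s}+\alpha^u.$$

The blocks with $u<s$ follow by transposition. Summing geometric series gives $\sum_{u\ge s\ge t}\|R_{su}\|^2\lesssim\alpha^{2t}$. Since $\Sigma,\tilde\Sigma\succeq I\otimes\Psi$, this proves the claim when $\Pi=0$. Otherwise

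$$\Sigma-\tilde\Sigma=zw'+wz'+R,\qquad z=(\Lambda A_s\ell)_{s\in S},\quad w=(\Lambda q)_{s\in S},$$

with $\|z\|+\|R\|_F\lesssim\alpha^t$. The norm of $w$ grows with $|S|$, but it suffices to bound $\|\tilde\Sigma^{-1/2}w\|$ and $\|\Sigma^{-1/2}w\|$.

Let $\xi$ be $\ell'\tilde\eta^0$ divided by its standard deviation $c>0$, and let $h=\operatorname{Cov}(\tilde\eta^0,\xi)$, so that $\ell'h=c$. The vector

$$\tilde w=(\operatorname{Cov}(\tilde Y^s,\xi))_{s\in S}=(\Lambda B^sh)_{s\in S}$$

satisfies $\|\tilde w-cw\|\lesssim1$. By the Cauchy–Schwarz inequality $\tilde\Sigma\succeq\tilde w\tilde w'$, so $\|\tilde\Sigma^{-1/2}\tilde w\|\le1$. Hence $\|\tilde\Sigma^{-1/2}w\|\lesssim1$. The same argument applies to $\Sigma$, and the claim follows.

*Part (a).* Let $P$ be the spectral projection of $B$ for the eigenvalues of modulus greater than $|\lambda_k|$. It is real, has rank at most $k-1$, commutes with $B$ and satisfies $\Pi P=\Pi$. Take $\tilde\eta^s=P\eta^s$, which gives a member of $\mathcal H_k$. Every non-zero entry of $A_s^\circ$ is an entry of $\Phi_s^\circ$ involving a mode with eigenvalue of modulus at most $|\lambda_k|$. By (3) the comparison applies with $\alpha=\max(|\lambda_1\lambda_k|,\delta^2)$, and Lemma 1(a) gives the bound.

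*Part (b).* Put $\theta=\max(|\lambda_k|,\delta)$. Decompose $\mathbb R^m=E_1\oplus E_2$ into the invariant subspaces for the eigenvalues of modulus greater than $\theta$ and at most $\theta$. Then $g=\dim E_1\le k-1$. If $g=0$, take $\tilde\eta^s=0$; by (3) the comparison applies with $\alpha=\theta^2$.

Otherwise let $L$ be a $g\times m$ matrix with kernel $E_2$, and define $B_1$ by $LB=B_1L$. The eigenvalues of $B_1$ exceed $\delta$ in modulus, so the construction of $C$ gives

$$LCL'=L\Phi_0L'+\sum_{n\ge1}B_1^{-n}L\operatorname{Var}(W^n)L'(B_1^{-n})'\succ0.$$

Put $V=CL'(LCL')^{-1}$ and $\tilde\eta^s=B^sV\zeta$, where $\zeta\sim N(0,LCL')$. Then $\tilde C=\operatorname{Var}(\tilde\eta^0)$ satisfies $L(C-\tilde C)=0$. The symmetric matrix $C-\tilde C$ thus has its range in $E_2$, and (3) gives

$$A_s=B^s(C-\tilde C)(B^s)'+O(\delta^{2s})=O(\theta^{2s}).$$

If $\Pi\ne0$, then $\ell'=x'L$ for some $x\ne0$, and $\ell'\tilde\eta^0=x'\zeta$ has positive variance. The comparison therefore applies with $\alpha=\theta^2$.

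The resulting model has $g$ factors $B_1^s\zeta$, with loadings $\Lambda B^sVB_1^{-s}$. Write $V=V_1+V_2$, with columns in $E_1$ and $E_2$ respectively. Since $LV_1=I$, we have $BV_1=V_1B_1$. The loadings are thus $\Lambda V_1+O\{(\theta/|\lambda_g|)^s\}$, which converge geometrically. This proves the lower bound.

For the upper bound, apply Step 1 of Theorem 1 to wave $t$ alone. Since $\Phi_t\succeq B^t\Phi_0(B^t)'+\operatorname{Var}(W^t)$ and $\sigma_k(B^t)\asymp|\lambda_k|^t$, we have $\sigma_k(\Phi_t)\gtrsim\theta^{2t}$.

Finally, neither comparison process depends on $S$. The total variation distance between the laws of two infinite sequences is the supremum of the distances over finite sets of waves. The lower bounds therefore extend to the entire sequence. This completes the proof.

For almost every $\Phi_0$, part (a) and Theorem 1 show that $k$ waves attain the best order possible with any number of waves. If also $|\lambda_2|<|\lambda_1|$ and $\delta^2<|\lambda_1\lambda_k|$, then fewer than $k$ consecutive waves need exponentially more respondents. One might hope to avoid this loss by timing the waves carefully. When the eigenvalues are positive, that is not possible.

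**Theorem 3** *Suppose (i)–(iii) hold with $\lambda_1>\dots>\lambda_m>0$. Fix $T$, and let $\rho$ be as in Theorem 1. For almost every $\Phi_0$, uniformly over all sets $S$ of $T$ times, with $t=\min S$,*

$$N_k(S)\gtrsim\rho^{-2t}.$$

**Proof.** The modes are real, so we may change coordinates and assume $B=D$. For $T\ge k$ the result is Theorem 2(a). Suppose then that $T<k$, and put $b=\lceil k/T\rceil-1\ge1$ and $n=bT\le k-1$. Write the times as $t+\tau_a$, where $\tau_1>\dots>\tau_T=0$. Let $C_b$ consist of the first $b$ columns of $C$, and define the $m\times n$ matrix

$$M=(D^{\tau_1}C_b,\dots,D^{\tau_T}C_b).$$

We first show that, for almost every $C$, each row $l\ge k$ of $M$ is a linear combination of the first $n$ rows, with coefficients $K_{li}$ bounded uniformly over all schedules.

Let $g_a=\tau_a-\tau_{a+1}$ and $\nu=\prod_{a<T}(\lambda_1\cdots\lambda_{ab})^{g_a}$. For a set $I$ of $n$ rows, Laplace expansion along the column blocks gives

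$$\frac{\det M_I}{\nu}=\sum\pm\prod_{a=1}^T\det(C_b)_{I_a}\ \prod_{a<T}\left(\frac{\prod_{i\in I_1\cup\dots\cup I_a}\lambda_i}{\lambda_1\cdots\lambda_{ab}}\right)^{g_a}.\tag{8}$$

The sum is over ordered partitions of $I$ into sets $I_1,\dots,I_T$ of size $b$. Each ratio in parentheses lies in $(0,1]$. Thus (8) is bounded, and it extends continuously to gap vectors $g$ in the countable compact space $\mathcal G=\{1,2,\dots,\infty\}^{T-1}$. Denote this extension by $f(g,C)$ when $I=\{1,\dots,n\}$. For each $g$ it is a polynomial in $C$.

Consider the symmetric matrix $C^*$ with $C^*_{ij}=1$ if $i\equiv j\pmod b$, and $C^*_{ij}=0$ otherwise. For this matrix the first $n$ rows of $M$ split into $b$ blocks. The $j$th is $(x_c^{\tau_a})_{c,a\le T}$, where $x_c=\lambda_{j+(c-1)b}$. Its determinant equals $s_\mu(x)\prod_{a<c}(x_a-x_c)$, where $\mu_a=\tau_a-T+a$ and $s_\mu$ is the Schur polynomial. That polynomial has non-negative coefficients and contains the monomial $x^\mu$ with coefficient 1 (Macdonald, 1995, Chapter I). The determinant is therefore at least

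$$\prod_ax_a^{\tau_a}\prod_{a<c}(1-x_c/x_a).$$

Over the $b$ blocks, the terms $\prod_ax_a^{\tau_a}$ multiply to $\nu$. Hence $|f(g,C^*)|$ is bounded away from zero for finite $g$, and by continuity on all of $\mathcal G$.

Each of the countably many polynomials $f(g,\cdot)$ is thus non-zero. For almost every $C$, equivalently for almost every $\Phi_0$, none of them vanishes. Compactness then gives $\min_g|f(g,C)|>0$, and Cramer's rule with (8) bounds the $K_{li}$.

Now define a matrix $P$, of rank $k-1$ and bounded norm, by

$$(Px)_l=x_l\quad(l<k),\qquad(Px)_l=\sum_{i\le n}K_{li}(\lambda_l/\lambda_i)^tx_i\quad(l\ge k).$$

For any vector $y$, the non-zero coordinates of $(I-P)D^ty$ are among the numbers $\lambda_l^t(y_l-\sum_iK_{li}y_i)$, $l\ge k$. This vector is therefore $O(\lambda_k^t\|y\|)$, and it vanishes when $y$ is a column of $M$.

By (3), $\Gamma_{su}=D^sCD^u+O(\delta^{2t})$ uniformly for $s,u\in S$. Column $j$ of $D^sCD^u$ is $\lambda_j^uD^ty$, where $y$ is column $j$ of $D^{s-t}C$. The matrix $I-P$ annihilates it when $j\le b$, and reduces it to $O(\lambda_k^t\lambda_{b+1}^t)$ when $j>b$. Hence $(I-P)\Gamma_{su}=O(\rho^t)$, and

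$$\Gamma_{su}-P\Gamma_{su}P'=(I-P)\Gamma_{su}+P\{(I-P)\Gamma_{us}\}'=O(\rho^t).$$

The items $\Lambda P\eta^s+\varepsilon^s$ follow a model of the form (1) whose factors are the first $k-1$ modes. Lemma 1(a) now gives the bound. This completes the proof.

## 5. Discussion

Under conditions (i)–(iii), these results mark how far the indeterminacy found by VanderWeele and Batty extends. No number of waves removes the exponential growth of the required sample size. With exactly invariant loadings, and for almost every initial covariance, further waves can reduce the exponent by up to one half, and $k$ waves secure the whole reduction for the $k$th factor. Their two-wave proposal is in this sense optimal in order for rejecting unidimensionality, although it is generally not optimal for counting three or more factors.

The gain also depends on an assumption that the data are poorly placed to check. By Theorem 2(b), a model with fewer factors and a vanishing drift in its loadings imitates the true process over its entire future, unless the sample is of the order needed with one wave. An analyst who responds to poor fit by freeing the loadings across waves may thus discard the evidence that the extra waves supplied.

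The analysis has limits. It concerns the number of factors and does not address their rotation. Means are taken to be zero, and a mean structure with invariant intercepts could carry further information. Measurement errors are independent across waves, although the lower bounds use only that their joint covariance is bounded below by a multiple of the identity. Except in (7), the constants are not evaluated, and those in Theorems 1 and 3 are not claimed to be uniform near the exceptional initial covariances. We have not treated repeated eigenvalues, nor determined whether Theorem 3 extends to negative or complex ones.
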